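# When the NTK Certificate Takes Effect: A Symbol Formula for the Critical Width of Scalar- and Vector-Valued PINNs

Claude

*Autonomous unpublished manuscript*

## Abstract

A physics-informed neural network (PINN) with independent linear constraints has a positive-definite neural tangent kernel (NTK) at infinite width. We ask at which finite width the kernel first becomes positive definite, and we answer without assuming that the collocation points are generic or separated. For two-layer networks with $\tanh$, logistic, or softplus activation, this critical width is $\max_E\dim E/\tau(E)$, up to half the number of parameters of one neuron, once the number of constraints exceeds an explicit constant. Here $E$ ranges over spaces of constraint combinations, and $\tau(E)$ is the rank of a matrix formed from the collocation points and the PDE symbol. A companion formula gives the exact rank of the kernel at all but a bounded number of widths. The result covers coupled systems of any order, quadrature rows, and exactly integrated finite-element rows. On fine grids, determined constant-coefficient systems attain the parameter count, while gauge-invariant systems such as curl–curl exceed it by a computable factor. The main tool is a design-independent bound on the linear relations, with function coefficients, among sums of ridge functions.

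## 1 Introduction

A PINN is trained on finitely many scalar constraints drawn from a differential equation and its boundary data (Raissi et al., 2019). Kernel-based convergence proofs for gradient descent (GD) need the tangent Gram matrix of these constraints to be nonsingular (Jacot et al., 2018; Wang et al., 2022). Lyu (2026) showed that, for strong-form, weak-form, and nonlocal linear rows, the infinite-width matrix is nonsingular exactly when the rows are independent. That paper turns the condition into a finite certificate.

We ask at which width the certificate takes effect. Suppose there are $N$ rows and each neuron has $d_\theta$ parameters. Lyu's results place this *critical width* between the parameter count $N/d_\theta$ and a concentration threshold that is inversely proportional to the limiting spectral gap. The true value depends on the algebra of the PDE. On a fine grid in three dimensions, $\operatorname{curl}\operatorname{curl}u-u=f$ needs $N/7+O(1)$ neurons, whereas $\operatorname{curl}\operatorname{curl}u=f$ needs $N/6+O(1)$. Both designs pass the certificate, and both have $d_\theta=7$.

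The argument consists of two reductions:

$$
\text{rank at width }m\ \longrightarrow\ \text{one-neuron ranks of row subspaces}\ \longrightarrow\ \text{points and symbols}.
$$

The results are as follows.

- **A one-neuron formula.** For any analytic rows, a single neuron determines the critical width up to an additive $(d_\theta-1)/2$. It determines the exact rank at all but $d_\theta-2$ widths (Theorem 3.1).
- **A symbol formula.** For $\tanh$, logistic, and softplus networks, the relevant one-neuron ranks can be read from the design alone (Theorem 4.1). This is the main result. It allows grids, flat boundaries, repeated sites, and coupled outputs.
- **Explicit thresholds.** We evaluate the formula for scalar equations, constant-coefficient systems, and finite-element weak forms. The critical width is also the exact threshold for fitting a set of targets of positive measure.

The proofs of both theorems are in the appendix.

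**Related work.** For value observations at generic points, Madden and Thrampoulidis (2023) prove that the hidden-weight Jacobian has rank $\min\{md_0,N\}$, where $d_0$ is the input dimension. Zhang et al. (2021) have an earlier full-rank result. Bubeck et al. (2020) treat ReLU networks on data in general position, and Montanari and Zhong (2022) treat random data with logarithmic losses. These hypotheses exclude grids, boundary faces, and differential rows. Jin and Wu (2026) bound the eigenvalues of a PINN kernel at infinite width. Grohs and Trödler (2026) study injectivity of the differential of a $\tanh$ network, whereas our question concerns surjectivity.

By Terracini's lemma, the rank at width $m$ is the dimension of a secant variety. The stationarity argument behind Theorem 3.1 is due to Ådlandsvik (1987) and Nenashev (2017). Blomenhofer and Casarotti (2023) use it to bound generic ranks of invariant cones in irreducible representations. We follow their exchange proof and adapt it to a setting without symmetry. The resulting minimum has the shape of the matroid union formula. The new steps are Lemma B.2 and the passage from it to Theorem 4.1.

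## 2 Setting

A property holds *generically* if it holds off the zero set of a nonzero real-analytic function. It then holds almost everywhere. An analytic matrix function attains its maximal rank generically.

**Definition 2.1 (Network, rows, and kernel).** For input dimension $d_0$, output dimension $d_2$, and width $m$, let

$$
u(x;\theta)=\frac1{\sqrt m}\sum_{j=1}^m\sigma(w_j^\top x+b_j)\,a_j,\qquad z_j=(w_j,b_j,a_j)\in\mathbb R^{d_\theta},
$$

where $d_\theta=d_0+d_2+1$ and $\theta=(z_1,\dots,z_m)$. A *design* is a list of linear functionals $\lambda_1,\dots,\lambda_N$, called *rows*. The prediction is $\mathbf v_P(\theta)=(\lambda_i(u(\cdot;\theta)))_i$. The loss for a target $\mathbf v_T$ is $\mathcal L(\theta)=\|\mathbf v_T-\mathbf v_P(\theta)\|^2$.

Put $h_i(z)=\lambda_i(a\,\sigma(w^\top\!\cdot+b))$. For $c\in\mathbb R^N$, write $\lambda_c=\sum_ic_i\lambda_i$ and $h_c=\sum_ic_ih_i$. If $\Psi(z)$ is the matrix with rows $\nabla h_i(z)^\top$, the empirical NTK is

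$$
K(\theta)=\frac1m\sum_{j=1}^m\Psi(z_j)\Psi(z_j)^\top .
$$

Positive loss weights and a positive bias scale do not change ranks, so we omit them.

**Assumption 2.2.** We use two clauses.

- **(A)** The functions $h_i$ are real analytic and linearly independent. The neurons are initialized independently from a law with a Lebesgue density.
- **(E)** The activation is real analytic, and there is $\omega>0$ such that $\sigma(s)=\gamma_0+\sum_{k\ge1}\gamma_ke^{k\omega s}$ for all sufficiently negative $s$, with $\gamma_k\ne0$ for every $k\ge1$.

Under the "pd" hypotheses of Lyu (2026), the $h_i$ are analytic in all three row classes, and their independence is equivalent to the certificate. Clause (E) holds for $\tanh$, the logistic function, and softplus. Their coefficients are $\gamma_k=2(-1)^{k-1}$, $(-1)^{k-1}$, and $(-1)^{k-1}/k$, respectively.

**Definition 2.3 (Critical width and one-neuron rank).** Let $r(m)$ be the maximal rank of $K(\theta)$ at width $m$. Under (A), this is also the almost-sure rank at initialization. The *critical width* is $m_*=\min\{m:r(m)=N\}$. For a subspace $E\subseteq\mathbb R^N$, set

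$$
\rho(E)=\max_z\ \dim\{\nabla h_c(z):c\in E\},\qquad \rho_0=\rho(\mathbb R^N)\le d_\theta .
$$

**Definition 2.4 (Polyhedral rows).** A row is *polyhedral* if it is a finite linear combination of functionals $f\mapsto\int_Sp\,\partial^\alpha f_q\,dS$. Here $p$ is a polynomial and $S$ is a simplex of any dimension. Integration over a point means evaluation.

This class contains all strong-form rows, including those with variable coefficients, and all weak or nonlocal rows computed by quadrature. It also contains exactly integrated weak rows whose coefficients and test functions are piecewise polynomial on a mesh.

**Lemma 2.5 (Node expansion).** For a polyhedral design there is a unique finite expansion

$$
\lambda_c\big(a\,e^{w^\top\cdot}\big)=\sum_{x\in\mathbb R^{d_0}}\ \sum_{j\in\mathbb Z}A^c_{x,j}(w,a)\,e^{w^\top x},
\tag{1}
$$

in which $A^c_{x,j}$ is linear in $c$, linear in $a$, and rational and homogeneous of degree $j$ in $w$.

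*Proof.* For a $k$-simplex $S$ with vertex set $X$, the Hermite–Genocchi formula gives

$$
\int_Se^{w^\top\cdot}\,dS=k!\,|S|\sum_{x\in X}\frac{e^{w^\top x}}{\prod_{x'\in X\setminus\{x\}}w^\top(x-x')}.
$$

The weight $p$ acts on this expression as $p(\partial_w)$, and $\partial^\alpha$ multiplies the result by $w^\alpha$. The expansion is unique because distinct exponentials are independent over the rational functions. ∎

We call the $A^c_{x,j}$ *amplitudes*. For a strong-form row at $x$, they are the homogeneous parts of its symbol applied to $a$. A point $x$ is a *node* of $E$ if $A^c_{x,j}\not\equiv0$ for some $c\in E$ and some $j$. Its *phase* is $\phi_x=w^\top x+b$.

**Definition 2.6 (Symbol rank).** With gradients taken in $z=(w,b,a)$, let

$$
L_E(w,a)=\operatorname{span}\big(\{\nabla\phi_x: x\text{ a node of }E\}\cup\{\nabla A^c_{x,j}(w,a):c\in E,\ \text{all }x,j\}\big).
$$

The *symbol rank* $\tau(E)$ is the generic dimension of this space. The *local multiplicity* $\kappa$ of the design is the largest rank, over $x$, of the linear map $c\mapsto(A^c_{x,j})_j$.

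Neither quantity involves the activation. For an independent strong-form design, $\kappa$ is the largest number of rows at one site.

## 3 Finite-width rank from one neuron

Each neuron can move the predictions of the rows in $E$ in at most $\rho(E)$ directions. To record the strongest obstruction of this kind, define, for real $m\ge0$,

$$
R(m)=\min_E\{N-\dim E+m\,\rho(E)\},\qquad \Delta=\max_{E\ne0}\frac{\dim E}{\rho(E)} .
$$

**Theorem 3.1 (One-neuron formula).** Assume (A).

1. For every width $m$, $\ 0\le R(m)-r(m)\le(\rho_0^2-1)/8$. Moreover, $r(m)=R(m)$ for all but at most $\max\{\rho_0-2,0\}$ widths.
2. The critical width satisfies $\Delta\le m_*\le\Delta+(\rho_0-1)/2$.
3. The critical width is at most $\lceil N/2\rceil$.

Part 3 is a form of Palatini's classical lemma on secant varieties. Section 5 shows that all these upper bounds are attained.

The theorem does not yet express $m_*$ in terms of the design. The number $\rho(E)$ is the rank of a matrix of transcendental functions, and $E$ may mix rows from many sites. On a grid, the functions $\tanh(w^\top x+b)$ at different sites satisfy many algebraic relations, which could lower this rank. The next theorem shows that they do not lower it for the subspaces that matter.

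## 4 The critical width across operator classes

Replacing $\rho$ by $\tau$ gives

$$
R_{\rm sym}(m)=\min_E\{N-\dim E+m\,\tau(E)\},\qquad \Delta_{\rm sym}=\max_{E\ne0}\frac{\dim E}{\tau(E)} .
$$

Let $B(n)$ be the number of distinct products $k_1k_2\cdots k_n$ of integers with $1\le k_q\le q$, and set

$$
C=d_2+\kappa\sum_{n=1}^{d_\theta}\big(B(n)-1\big).
\tag{2}
$$

The first five values of $B$ are $1,2,5,11,30$. Scalar problems in dimensions $1$, $2$, and $3$ therefore have $C=1+5\kappa$, $1+15\kappa$, and $1+44\kappa$. In general, each product has at most $n\log_2n$ prime factors, all at most $n$. Chebyshev's bound on the number of primes then gives $B(n)\le\exp(O(n\log\log n/\log n))$.

**Theorem 4.1 (Symbol formula).** Assume (A) and (E), and let the design be polyhedral.

1. For every real $m>C$, $R(m)=R_{\rm sym}(m)$. Consequently, for all widths $m>C$ with at most $d_\theta-2$ exceptions, the kernel at initialization almost surely has rank
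$$
r(m)=\min_E\{N-\dim E+m\,\tau(E)\}.
$$
2. At every width, $0\le R_{\rm sym}(m)-r(m)\le C+(d_\theta^2-1)/8$.
3. The critical width satisfies
$$
\Delta_{\rm sym}\ \le\ m_*\ \le\ \max\{\Delta_{\rm sym},C\}+\frac{d_\theta-1}{2}.
$$
If $N\ge Cd_\theta$, the maximum equals $\Delta_{\rm sym}$.

The constants depend only on $d_0$, $d_2$, and $\kappa$. In particular, they do not depend on the positions of the nodes or on the differential order.

For a strong-form design, $\tau(E)$ is unchanged when $E$ is enlarged to the direct sum of its components at the individual sites. Only such direct sums need to be examined. With one row per site, they correspond to subsets of the rows.

**Corollary 4.2 (Scalar equations).** In Theorem 4.1, let $d_2=1$. For an affine subspace $F\subseteq\mathbb R^{d_0}$, let $N_F$ be the dimension of the space of row combinations whose nodes all lie in $F$. Then

$$
\frac N{d_0+2}\le\Delta_{\rm sym}\le\max_F\frac{N_F}{\dim F+2}.
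$$

For value rows, the second inequality is an equality.

*Proof.* The first inequality comes from $E=\mathbb R^N$. Suppose the nodes of $E\neq0$ affinely span $F$. Their phases give $\dim F+1$ independent gradients with zero $a$-component. A nonzero amplitude gives one more, so $\tau(E)\ge\dim F+2$, while $\dim E\le N_F$. For value rows, every amplitude is a constant multiple of $a$, so $\tau(E)=\dim F+2$. ∎

**Corollary 4.3 (Constant-coefficient systems).** Let $\mathcal A=\sum_jA_j(\partial)$ be a system of $k$ linearly independent equations, where $A_j$ is a $k\times d_2$ matrix of forms of degree $j$. For a subspace $U\subseteq\mathbb R^k$, let $s(U)$ be the generic dimension of $\sum_jA_j(w)^\top U$, and put

$$
\alpha(\mathcal A)=\max_{U\ne0}\frac{\dim U}{d_0+1+s(U)} .
$$

Impose $\mathcal A$ at $n$ distinct points, at most $2n/d_\theta$ of which lie on any hyperplane. Add $N_\partial$ further polyhedral rows. If (A) and (E) hold, then

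$$
\alpha(\mathcal A)\,n\ \le\ m_*\ \le\ \max\Big\{\alpha(\mathcal A)\,n+\frac{N_\partial}2,\ C\Big\}+\frac{d_\theta-1}2 .
$$

*Proof.* First let $N_\partial=0$. Write $c=(c_x)_x$ with $c_x\in\mathbb R^k$, so that $A^c_{x,j}=c_x^\top A_j(w)a$. Given $E\neq0$, let $U$ be the span of all $c_x$ with $c\in E$.

If the nodes of $E$ affinely span $\mathbb R^{d_0}$, the phases supply all $(w,b)$-directions. Then $\tau(E)=d_0+1+s(U)$ and $\dim E\le n\dim U$, with equality for $E=U^n$. Otherwise $\dim E\le2kn/d_\theta$ and $\tau(E)\ge2$, so the ratio is at most $kn/d_\theta\le\alpha(\mathcal A)n$. Thus $\Delta_{\rm sym}=\alpha(\mathcal A)n$.

With the extra rows, intersecting $E$ with the original row space loses at most $N_\partial$ dimensions and does not increase $\tau$. Since $\tau(E)\ge2$, the value of $\Delta_{\rm sym}$ rises by at most $N_\partial/2$. Apply Theorem 4.1. ∎

The critical width has the following meaning for GD, $\theta_{(k+1)}=\theta_{(k)}-\eta\nabla\mathcal L(\theta_{(k)})$.

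**Proposition 4.4 (Training on either side of the threshold).** Assume (A).

1. If $m<m_*$, the attainable targets form a Lebesgue-null set. Suppose further that the rows are finite combinations of point evaluations of derivatives and that $\sigma$ is $\tanh$, logistic, or softplus. Then $\inf_\theta\mathcal L(\theta)>0$ for all targets outside a closed null set, with no bound on the parameters.
2. If $m\ge m_*$, then for each target and all but finitely many step sizes, $K(\theta_{(k)})\succ0$ almost surely for every $k$. Moreover, almost every $\theta_{(0)}$ admits $\varepsilon,\eta_0,\lambda>0$ such that $\mathcal L(\theta_{(0)})\le\varepsilon^2$ and $0<\eta\le\eta_0$ imply
$$
\mathcal L(\theta_{(k)})\le(1-2\eta\lambda)^k\mathcal L(\theta_{(0)})\qquad\text{for all }k .
$$

**Proof roadmap.** The rank gained by adding a neuron is nonincreasing in $m$. Whenever it repeats, some subspace $E$ accounts for the rank exactly. This gives Theorem 3.1.

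If $\rho(E)<\tau(E)$, restricting the neuron to the plane $(t,b)\mapsto(tw,b,a)$ produces one linear relation, with function coefficients, satisfied by every element of $E$. Such a relation has a solution space of bounded dimension. Removing boundedly many nodes therefore makes $\rho$ and $\tau$ agree. For $m>C$, this removal cannot change the one-neuron rank of a minimizer in $R(m)$, and Theorem 4.1 follows.

## 5 Worked checks

The checks below are exact calculations.

**Scalar equations in the plane.** Take any independent strong-form design with $d_0=2$ and $d_2=1$. Suppose $N\ge4+60\kappa$ and no line carries more than $3N/4$ rows. Theorem 4.1 and Corollary 4.2 give

$$
m_*\in\{\lceil N/4\rceil,\ \lceil N/4\rceil+1\}.
$$

This applies to every square grid of side at least $8$ with one nonzero row per point, whatever the operators are.

**Gauge freedom costs width.** A cubic grid of side at least $d_\theta/2$ satisfies the hyperplane condition of Corollary 4.3. Call a system *determined* if $k=d_2$ and $\det\sum_jA_j(w)\not\equiv0$. Then $s(U)\ge\dim U$, so $\alpha=k/d_\theta$ and the parameter count is attained.

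For a homogeneous system whose symbol has generic rank $s_0$, we have $s(\mathbb R^k)=s_0$ and $s(U)\ge\max\{1,\dim U-k+s_0\}$. These facts give the following values for $d_0=3$. The last two columns are in neurons per collocation point.

| System | $k$ | $d_2$ | Rank of symbol | Count $k/d_\theta$ | $\alpha$ |
|---|---|---|---|---|---|
| Stokes | 4 | 4 | 4 | $1/2$ | $1/2$ |
| $\operatorname{curl}\operatorname{curl}u-u$ | 3 | 3 | 3 | $3/7$ | $3/7$ |
| $\operatorname{curl}\operatorname{curl}u$ | 3 | 3 | 2 | $3/7$ | $1/2$ |
| $\operatorname{div}u$ | 1 | 3 | 1 | $1/7$ | $1/5$ |
| Saint-Venant compatibility | 6 | 6 | 3 | $3/5$ | $6/7$ |

**Finite-element weak rows.** Let $\lambda_i(f)=\int\nabla f\cdot\nabla\varphi_i$, where the $\varphi_i$ are independent, continuous, compactly supported, and piecewise polynomial on a simplicial mesh. The left side of (1) is $-a|w|^2G_c(w)$, where $G_c(w)=\int e^{w^\top x}\sum_ic_i\varphi_i(x)\,dx$.

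Suppose all nodes of $c$ lie on a hyperplane $v^\top x=s$. For generic $w$, the function $t\mapsto e^{-ts}G_c(w+tv)$ is then both rational and entire, hence a polynomial. It tends to zero along the imaginary axis by the Riemann–Lebesgue lemma. It therefore vanishes, which forces $c=0$. Corollary 4.2 gives $\Delta_{\rm sym}=N/(d_0+2)$ on every mesh.

**The additive terms in Theorem 3.1 are attained.** Let the rows be the $N=d(d+1)/2$ second derivatives of a scalar function at $0\in\mathbb R^d$, with $d\ge2$. This is the classical defective case of quadratic forms. Identify $c$ with a symmetric matrix, so that $h_c=a\sigma''(b)\,w^\top cw$. Generically $\ker K=\{c:cw_j=0\text{ for all }j\}$. Hence

$$
r(m)=N-\binom{d-m+1}2\quad(m\le d),\qquad \rho_0=m_*=d .
$$

The function $\Delta\rho(E)-\dim E$ is nonnegative and submodular, so its zeros are closed under sums. Its largest zero is nonzero and $GL_d$-invariant. By irreducibility it is the whole space. Thus $\Delta=(d+1)/2$ and $R(m)=\min\{md,N\}$.

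It follows that $m_*=\Delta+(\rho_0-1)/2$ and that exactly the widths $2,\dots,d-1$ are exceptional. For odd $d$, the deficit at $m=(d+1)/2$ is $(d^2-1)/8$.

**The hypotheses of Theorem 4.1 matter.** Take the $N\ge2$ derivatives of order $N-1$ at the origin of the plane. Euler's identity gives $\rho_0=2$, so $m_*=\lceil N/2\rceil$, which attains Theorem 3.1(3). However, $\Delta_{\rm sym}=N/3$. Since $\kappa=N$ here, the constant $C$ must grow linearly in $\kappa$.

For $\sigma=\exp$, which violates (E), we have $\partial_bh_c=a^\top\nabla_ah_c$. Planar scalar grids then need at least $N/3$ neurons, although $\Delta_{\rm sym}=N/4$.

## 6 Scope and conclusion

Independence of the rows decides whether the kernel ever becomes positive definite. For the designs and activations of Theorem 4.1, the nodes and symbols decide at which width it does so, up to a bounded number of neurons.

**The remaining window.** The example that attains the additive error in Theorem 3.1 has $N<Cd_\theta$. We do not know whether $m_*=\lceil\Delta_{\rm sym}\rceil$ for all large designs of bounded local multiplicity.

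**Other rows and activations.** GELU networks and continuum integral rows with general kernels are covered by Theorem 3.1, but not by the symbol formula.

**Conditioning and training.** These are rank results, and they give no lower bound on the smallest eigenvalue. The convergence in Proposition 4.4 is local. Fitting distant targets by GD may require more neurons.

## Appendix A. Proof of the one-neuron formula

Write $T(z)=\operatorname{Range}\Psi(z)$, so that $\operatorname{Range}K(\theta)=\sum_jT(z_j)$. Let $\Pi_E$ be the orthogonal projection onto $E$. The generic dimension of $\Pi_ET(z)$ is $\rho(E)$. Hence $r(m)\le\dim E^\perp+m\rho(E)$ for every $E$, which gives $r(m)\le R(m)$.

Set $r(0)=0$ and $\delta_m=r(m)-r(m-1)$. For generic $z,z_1,\dots,z_{m-1}$,

$$
\dim\Big(T(z)\cap\sum_{j<m}T(z_j)\Big)=\rho_0-\delta_m .
\tag{3}
$$

The increments $\delta_m$ are therefore nonincreasing. Put $\delta_0=\rho_0$, and call $k\ge0$ *stationary* if $\delta_k=\delta_{k+1}$. The index $0$ is stationary, and so is every sufficiently large index.

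**Lemma A.1 (Stationarity).** For each stationary $k$ there is a subspace $E_k$ with

$$
\rho(E_k)=\delta_k,\qquad r(k)=N-\dim E_k+k\delta_k .
$$

*Proof.* For $k=0$, take $E_0=\mathbb R^N$. Let $k\ge1$ and $\delta=\delta_k$. For $Z=(z_1,\dots,z_{k-1})$, put $W(Z)=\sum_jT(z_j)$.

By (3), for generic $(z,Z,z')$ the inclusion

$$
T(z)\cap W(Z)\subseteq T(z)\cap\big(W(Z)+T(z')\big)
$$

is between spaces of equal dimension, so it is an equality. The right side is symmetric in the $k$ points $(Z,z')$. Replacing one entry of $Z$ by $z'$ therefore leaves the left side unchanged. Replacing the entries one at a time gives

$$
T(z)\cap W(Z)=T(z)\cap W(Z')\qquad\text{for generic }(z,Z,Z').
$$

By Fubini's theorem, we can fix $Z'$ and a set $\mathcal Z$ of full measure with the following property. For $z\in\mathcal Z$, the space $I(z)=T(z)\cap W(Z')$ has dimension $\rho_0-\delta$ and equals $T(z)\cap W(Z)$ for almost every $Z$.

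Let $U=\sum_{z\in\mathcal Z}I(z)$. Finitely many summands already span $U$, so $U\subseteq W(Z)$ for almost every $Z$. It follows that $T(z)\cap U=I(z)$ for $z\in\mathcal Z$. Thus $E_k=U^\perp$ satisfies $\rho(E_k)=\delta$.

Let $\bar r(m)$ be the generic dimension of $\sum_{j\le m}\Pi_{E_k}T(z_j)$. For $m\ge k-1$ we have $r(m)=\dim U+\bar r(m)$. The increments of $\bar r$ are nonincreasing, by the argument for (3). Its first and its $k$th increments both equal $\delta$. Hence $\bar r(k)=k\delta$. ∎

*Proof of Theorem 3.1.* By (A), $\rho(E)=0$ forces $E=0$. Lemma A.1 at a large index therefore shows that $m_*<\infty$. For every stationary $k$ and every $m$, the lemma also gives

$$
R(m)\le r(k)+(m-k)\delta_k .
\tag{4}
$$

*Part 1.* By (4), $R(m)=r(m)$ whenever one of $m-1,m,m+1$ is stationary. At an exceptional width we must therefore have

$$
\rho_0\ge\delta_{m-1}>\delta_m>\delta_{m+1}>\delta_{m+2}\ge0 .
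$$

Distinct exceptional widths thus have distinct values $\delta_m\in\{2,\dots,\rho_0-1\}$, which bounds their number.

For an exceptional $m$, let $k<m<k'$ be the nearest stationary indices. The increments $\delta_{k+1},\dots,\delta_{k'}$ are strictly decreasing. Put $p=\delta_k-\delta_m$ and $q=\delta_{m+1}-\delta_{k'}$. Applying (4) at $k$ and at $k'$ gives

$$
R(m)-r(m)\le\sum_{i=k+1}^m(\delta_k-\delta_i)\le\frac{p(p+1)}2,\qquad
R(m)-r(m)\le\sum_{i=m+1}^{k'}(\delta_i-\delta_{k'})\le\frac{q(q+1)}2 .
$$

Since $p+q\le\rho_0-1$, the smaller bound is at most $(\rho_0^2-1)/8$.

*Part 2.* The lower bound follows from $N=r(m_*)\le R(m_*)$.

For the upper bound, let $k$ be the largest stationary index with $\delta=\delta_k>0$, and put $t=m_*-k-1\ge0$. The increments $\delta_{k+2},\dots,\delta_{m_*}$ are $t$ distinct positive integers. Hence

$$
\dim E_k=(k+1)\delta+N-r(k+1)\ge(k+1)\delta+\frac{t(t+1)}2 .
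$$

Dividing by $\delta$ gives

$$
m_*-\Delta\le t-\frac{t(t+1)}{2\delta}\le\frac{\delta-1}2 .
$$

The last inequality is equivalent to $(\delta-t)(\delta-t-1)\ge0$, which holds for integers.

*Part 3.* We first show that $\rho(E)=1$ implies $\dim E=1$. Take $c,c'\in E$ with $c\ne0$, and a ball on which $h_c\ne0$. Since $a^\top\nabla_ah_c=h_c$, the gradient of $h_c$ does not vanish on this ball. So $\nabla h_{c'}=\chi\nabla h_c$ there for a smooth function $\chi$. Pairing the $a$-components with $a$ gives $h_{c'}=\chi h_c$, and differentiating shows that $\chi$ is constant. By (A), $c'=\chi c$.

Now suppose $\delta_k=1$ for some $1\le k<m_*$. Then $k$ is stationary, $\rho(E_k)=1$, and $\dim E_k\ge k+1\ge2$, a contradiction. Thus $N\ge2(m_*-1)+1$. ∎

## Appendix B. Proof of the symbol formula

Rescaling $(w,b)$ changes neither $r$ nor $\rho$, so we take $\omega=1$ in (E). We use the following classical fact (Pólya and Szegő, 1976, Part V, Problem 75).

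**(Z)** If the $\alpha_i$ are distinct real numbers and the $Q_i$ are nonzero real polynomials, then $\sum_iQ_i(t)e^{\alpha_it}$ has at most $\sum_i(\deg Q_i+1)-1$ real zeros, counted with multiplicity.

### B.1 Expansion in the bias

For a power series $f(t)$, define

$$
(\mathcal Sf)(t,y)=\sum_{k\ge1}\gamma_ky^kf(kt).
$$

Fix $\zeta=(w,a)$ at which all amplitudes are defined, and put

$$
f_c(t)=\nabla_z\,\lambda_c\big(a\,e^{t(w^\top\cdot\,+b)}\big)\Big|_{b=0}\in\mathbb R^{d_\theta}.
$$

This is an entire function of exponential type in $t$, so $\mathcal Sf_c$ is holomorphic near $(0,0)$. By (1) and homogeneity, for $t\ne0$,

$$
f_c(t)=\sum_{x,j}t^je^{t\,w^\top x}\,\psi^c_{x,j},\qquad
\psi^c_{x,j}=\nabla A^c_{x,j}+A^c_{x,j-1}\nabla\phi_x .
\tag{5}
$$

Insert (E) into $h_c(tw,tb+\log y,a)$ and differentiate in $z$ at $b=0$. The rows have compact support and finite order, so this can be done term by term for bounded $t$ and small $y>0$. With $D_t=\operatorname{diag}(tI_{d_0+1},I_{d_2})$, we obtain

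$$
D_t\,(\nabla h_c)(tw,\log y,a)=\gamma_0f_c(0)+(\mathcal Sf_c)(t,y).
\tag{6}
$$

The vector $f_c(0)$ vanishes when $\lambda_c$ annihilates the constant functions.

Call $\zeta$ *regular for $E$* if three conditions hold:

- the numbers $w^\top x$ are distinct for distinct nodes;
- $\dim L_E(\zeta)=\tau(E)$;
- for each node $x$ of $E$, some $c\in E$ has a highest-degree nonzero amplitude at $x$ that does not vanish at $\zeta$.

A generic $\zeta$ is regular for $E$.

**Lemma B.1.** If $\zeta$ is regular for $E$, then

$$
L_E(\zeta)=\operatorname{span}\{f_c(t):c\in E,\ t\in\mathbb R\}=\operatorname{span}\{\nabla h_c(w,b,a):c\in E,\ b\in\mathbb R\}.
$$

In particular, $\rho(E)\le\tau(E)$.

*Proof.* The vectors $\psi^c_{x,j}$ with $c\in E$ lie in $L_E(\zeta)$. They also span it. Indeed, if $A^c_{x,j}$ is a highest-degree amplitude as in the third condition, then $\psi^c_{x,j+1}=A^c_{x,j}\nabla\phi_x$. Their span thus contains every $\nabla\phi_x$, and then every $\nabla A^c_{x,j}$ by (5).

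Both spans in the statement lie in $L_E(\zeta)$. This follows from (5), from (6) at $t=1$, and from analyticity in $t$ and $b$.

Conversely, let $v$ be orthogonal to either span. Then $v^\top f_c(k)=0$ for all $c\in E$ and all integers $k\ge1$. For the second span, this follows by comparing powers of $y$ in (6), since $\gamma_k\neq0$. After (5) is multiplied by a power of $t$, fact (Z) gives $v^\top\psi^c_{x,j}=0$ for all $x$ and $j$. ∎

### B.2 A relation has few solutions

**Lemma B.2.** Let $V_1,\dots,V_n\in\mathbb R[[t,y]]$ be linearly independent over $\mathbb R$. The solutions $(g_1,\dots,g_n)\in\mathbb R[[t]]^n$ of

$$
\sum_{l=1}^nV_l\cdot\mathcal Sg_l=0
\tag{7}
$$

form a real vector space of dimension at most $B(n)-1$.

*Proof.* We derive an indicial equation for the order of vanishing of a solution and then count its roots.

*Step 1: normal form.* Order the monomials $t^iy^\beta$ first by $i$ and then by $\beta$. A constant change of basis among the $V_l$ does not change the dimension of the solution space. We may therefore assume that their least monomials $t^{i_l}y^{\beta_l}$ are distinct and have coefficient one. Reorder so that $\beta_1\le\dots\le\beta_n$. Write the coefficient of $t^{i_l}$ in $V_l$ as $\sum_{j\ge\beta_l}W_{l,j}y^j$, so that $W_{l,\beta_l}=1$.

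*Step 2: the indicial matrix.* Put $p_0=0$ and $p_q=\max\{p_{q-1},\beta_q\}+1$ for $1\le q\le n$. For real $\nu$, define the $n\times n$ matrix

$$
M(\nu)_{ql}=\sum_{k=1}^{p_q-\beta_l}\gamma_k\,W_{l,p_q-k}\,k^{\nu-i_l},
$$

where empty sums are zero.

For an integer $\nu\ge0$, let $\mathcal F_\nu$ be the space of solutions with $i_l+\operatorname{ord}g_l\ge\nu$ for all $l$. Given $g\in\mathcal F_\nu$, let $\xi_l$ be the coefficient of $t^{\nu-i_l}$ in $g_l$, taken to be zero if $\nu<i_l$. The coefficient of $t^\nu y^{p_q}$ in (7) is $(M(\nu)\xi)_q$. So $g\mapsto\xi$ embeds $\mathcal F_\nu/\mathcal F_{\nu+1}$ in $\ker M(\nu)$.

The space $\mathcal F_0$ contains all solutions, and $\bigcap_\nu\mathcal F_\nu=0$. The dimension we seek is therefore at most $\sum_{\nu\ge0}\dim\ker M(\nu)$. The determinant of an analytic matrix function vanishes at each point to order at least the corank there. It remains to show that $\det M$ has at most $B(n)-1$ real zeros, counted with multiplicity.

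*Step 3: the determinant has few terms.* Each term in the expansion of $\det M(\nu)$ is a constant times $(k_1\cdots k_n)^\nu$. Here $\pi$ is a permutation and $1\le k_l\le p_{\pi(l)}-\beta_l$ for all $l$. We claim that $k_l\le\pi(l)$.

Let $q=\pi(l)$, and let $q_0\le q$ be the last index with $p_{q_0}=\beta_{q_0}+1$. Such an index exists because $p_1=\beta_1+1$. Then $p_q=\beta_{q_0}+1+q-q_0$.

If $q'<q_0\le l'$, then $p_{q'}\le\beta_{q_0}\le\beta_{l'}$, so $\pi(l')\ne q'$. Thus $\pi$ maps $\{q_0,\dots,n\}$ onto itself, and $l\ge q_0$. It follows that $k_l\le p_q-\beta_{q_0}\le q$, as claimed.

Consequently $\det M(\nu)=\sum_Pc_PP^\nu$, where $P$ runs over at most $B(n)$ positive integers.

*Step 4: the determinant is not zero.* We compute the coefficient of the largest base. A term with the largest base has $k_l=p_{\pi(l)}-\beta_l$ for all $l$. For $\beta<\beta'<p'<p$,

$$
(p'-\beta)(p-\beta')-(p-\beta)(p'-\beta')=(p-p')(\beta'-\beta)>0 .
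$$

Hence, if $\beta_l<\beta_{l'}$ and $\pi(l)>\pi(l')$, exchanging these two values of $\pi$ strictly increases the product. The maximizing permutations are therefore exactly those that preserve each block of indices with equal $\beta_l$. They all give the base $\prod_q(p_q-\beta_q)$, whose coefficient is

$$
\prod_{\text{blocks }J}\det\Big[\gamma_{p_q-\beta_q}\,(p_q-\beta_q)^{-i_l}\Big]_{q,l\in J}.
$$

Within a block, the positive integers $p_q-\beta_q$ are distinct. The exponents $i_l$ are distinct as well, by Step 1. Each factor is thus a nonzero multiple of a generalized Vandermonde determinant, which is nonzero by (Z).

So $\det M$ is a nonzero combination of at most $B(n)$ real exponentials. A final application of (Z) completes the proof. ∎

### B.3 Removing a bounded number of nodes

For a set $X$ of nodes, put

$$
E_X=\{c\in E:A^c_{x,j}\equiv0\text{ for all }x\in X\text{ and all }j\}.
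$$

Its codimension in $E$ is at most $\kappa|X|$.

**Lemma B.3.** Suppose that $\lambda_c$ annihilates the constants for every $c\in E$, and that $\rho(E)<\tau(E)=n$. Then $\tau(E_X)<n$ for some set $X$ of at most $B(n)-1$ nodes.

*Proof.* There are finitely many spaces $E_X$, so we can choose $\zeta$ regular for all of them. Let $L=L_E(\zeta)$, which has dimension $n$. For $c\in E$, the series $\mathcal Sf_c$ takes values in $L$.

By (6), for $(t,y)$ in an open set the vectors $(\mathcal Sf_c)(t,y)$, $c\in E$, span at most $\rho(E)<n$ dimensions. In an orthonormal basis of $L$, all $n\times n$ minors formed from these vectors therefore vanish as power series. Since $\mathbb R[[t,y]]$ is an integral domain, there is a nonzero $V\in L\otimes\mathbb R[[t,y]]$ with

$$
V^\top\mathcal Sf_c=0\qquad\text{for all }c\in E .
$$

Write $V=\sum_{l=1}^{n'}V_lv_l$, where $V_1,\dots,V_{n'}$ form a basis of the real span of the coordinates of $V$. Then $1\le n'\le n$ and $v_l\in L\setminus\{0\}$. Each tuple $(v_l^\top f_c)_l$ solves (7). By Lemma B.2, the functions $v_1^\top f_c$, $c\in E$, span at most $B(n')-1\le B(n)-1$ dimensions.

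By (5),

$$
v_1^\top f_c(t)=\sum_xQ^c_x(t)\,e^{t\,w^\top x},
$$

where $Q^c_x$ is a Laurent polynomial that vanishes when $c\in E_{\{x\}}$. Start with $X=\varnothing$. As long as some $c\in E_X$ has $v_1^\top f_c\ne0$, choose such a $c$ and add to $X$ a node $x$ with $Q^c_x\ne0$.

The successive choices $(c_i,x_i)$ satisfy $Q^{c_i}_{x_i}\ne0$ and $Q^{c_k}_{x_i}=0$ for $k>i$. The exponents $w^\top x$ are distinct, so the functions $v_1^\top f_{c_i}$ are linearly independent. The procedure therefore stops with $|X|\le B(n)-1$.

At that point $v_1\perp L_{E_X}(\zeta)$ by Lemma B.1. Since $L_{E_X}(\zeta)\subseteq L$ and $0\ne v_1\in L$, we conclude that $\tau(E_X)<n$. ∎

**Corollary B.4.** Every subspace $E$ contains a subspace $E'$ of codimension at most $C$ with $\rho(E')=\tau(E')$.

*Proof.* First require $\lambda_c$ to annihilate the constants, which costs at most $d_2$ dimensions. Then apply Lemma B.3 as long as $\rho<\tau$. The value of $\tau$ is at most $d_\theta$ and drops at each step, so the total cost is bounded by (2). ∎

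### B.4 Conclusion of the proof

*Proof of Theorem 4.1.* Lemma B.1 gives $R\le R_{\rm sym}$ and $\Delta_{\rm sym}\le\Delta$. Let $m\ge0$ be real, let $E$ attain the minimum in $R(m)$, and take $E'$ from Corollary B.4. Then

$$
R_{\rm sym}(m)\le N-\dim E'+m\rho(E')\le R(m)+C .
$$

Together with Theorem 3.1, this proves part 2.

Now let $m>C$. Minimality of $E$ gives

$$
m\big(\rho(E)-\rho(E')\big)\le\dim E-\dim E'\le C<m .
$$

Hence $\rho(E)=\rho(E')=\tau(E')$. For generic $z=(w,b,a)$, comparison of dimensions yields

$$
\{\nabla h_c(z):c\in E\}=\{\nabla h_c(z):c\in E'\}=L_{E'}(w,a).
$$

By Fubini's theorem, there is a point $\zeta=(w,a)$, regular for both $E$ and $E'$, at which this holds for almost every $b$. By continuity, $\nabla h_c(w,b,a)\in L_{E'}(\zeta)$ for all $b$ and all $c\in E$. Lemma B.1 gives $L_E(\zeta)\subseteq L_{E'}(\zeta)$, so $\tau(E)=\rho(E)$. Thus $R_{\rm sym}(m)=R(m)$, and Theorem 3.1 completes part 1.

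For part 3, suppose that $\Delta>C$. A subspace $E$ attaining $\Delta$ also attains the minimum in $R(\Delta)=N$. The preceding argument gives $\tau(E)=\rho(E)$, and so $\Delta\le\Delta_{\rm sym}$. In all cases, therefore,

$$
\Delta_{\rm sym}\le\Delta\le\max\{\Delta_{\rm sym},C\}.
$$

Theorem 3.1(2) gives the stated bounds. The last assertion follows from $\Delta_{\rm sym}\ge N/d_\theta$. ∎

## Appendix C. Proof of the training statements

*Proof of Proposition 4.4.* If $m<m_*$, every $\theta$ is a critical point of $\mathbf v_P$. Its image is null by Sard's theorem.

Under the additional hypotheses of part 1, the image is definable in the real exponential field, which is o-minimal (Wilkie, 1996). A definable null set has dimension less than $N$, and taking the closure preserves dimension (van den Dries, 1998, Chapter 4). The closure of the image is therefore null. Every target outside it has positive distance from the image.

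Let $m\ge m_*$. The GD map is analytic, with Jacobian determinant $\det(I-\eta\nabla^2\mathcal L(\theta))$. At $\theta=0$, this is a nonzero polynomial in $\eta$. For all but finitely many $\eta$, the map is thus a local diffeomorphism off a null set, and preimages of null sets are null. The set where $\det K=0$ is null, so almost surely no iterate enters it.

Finally, suppose $K(\theta_{(0)})\succ0$. Choose a closed ball of radius $\varrho$ about $\theta_{(0)}$ on which $\lambda I\preceq K\preceq\Lambda I$ with $\lambda>0$. On this ball,

$$
4\lambda\mathcal L\le\|\nabla\mathcal L\|^2\le4\Lambda\mathcal L .
$$

Let $H>0$ be a Lipschitz constant for $\nabla\mathcal L$ on the ball, valid for all targets within distance one of $\mathbf v_P(\theta_{(0)})$. Put

$$
\eta_0=\min\Big\{\frac1H,\frac1{2\lambda}\Big\},\qquad
\varepsilon=\min\Big\{1,\frac{\lambda\varrho}{2\sqrt\Lambda}\Big\}.
$$

Suppose that the iterates through step $k$ lie in the ball and satisfy the claimed decay. Then

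$$
\|\theta_{(k+1)}-\theta_{(0)}\|\le2\eta\sqrt\Lambda\,\varepsilon\sum_{j\ge0}(1-2\eta\lambda)^{j/2}\le\frac{2\sqrt\Lambda\,\varepsilon}\lambda\le\varrho .
$$

The next step therefore stays in the ball, and the Lipschitz bound gives

$$
\mathcal L(\theta_{(k+1)})\le\mathcal L(\theta_{(k)})-\frac\eta2\|\nabla\mathcal L(\theta_{(k)})\|^2\le(1-2\eta\lambda)\,\mathcal L(\theta_{(k)}).
$$

This closes the induction. ∎
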